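# Optimal non-adaptive pooling when faulty items drop out of the pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive pooling with linear tests when each faulty item is missed by each of its pools with probability $p$. How many pools does exact reconstruction need, and does it cost anything to keep them small? We find the sharp threshold over all binary pooling matrices, both at constant density $\rho$ of faulty items and at density $N^{\theta-1}$ for every $0<\theta<1$. It is attained in nearly linear time by pools of $O(1/(p\rho))$ items. Dense pools, which are optimal without noise, are strictly worse. At constant density they need at least $8/e$ times as many tests.

## I. Introduction

In group testing one looks for the faulty members of a large population by testing pools of items. In non-adaptive testing with linear tests, the pools are fixed in advance and each reports how many faulty items it contains.

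Zhang, Krzakala, Mézard and Zdeborová [1] studied this problem under two conditions that come from genetic screening. The pools must be small, and a faulty item escapes detection in each of its pools with probability $p$. We call such an escape a *dropout*. They noted that a faulty item placed in $L$ pools is missed everywhere with probability $p^L$. Exact reconstruction therefore fails in large systems when $L$ is fixed, and they measured the remaining error numerically.

In [1] these conditions are two separate handicaps. Without noise the first has a real price: pools of size $K$ need of order $N/\log K$ tests, against $N/\log N$ for unrestricted pools. We ask whether small pools still have a price when there are dropouts.

We show that they have none. At constant density, no design asymptotically beats an explicit one with bounded pools. For rare faulty items, none beats a spatially coupled design with a bounded mean number of faulty items per pool. In both cases we determine the number of pools, including its leading constant.

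## II. Setting and related works

The signal $x\in\{0,1\}^N$ has independent components. Each equals $1$ (faulty) with probability $\rho$ and $0$ (healthy) otherwise. A design is any binary $M\times N$ matrix $F$. Fix $0<p<1$, and put $q=1-p$ and $R=\rho N$. Pool $a$ returns

$$y_a=\sum_i F_{ai}\,\xi_{ai}\,x_i ,$$

where the $\xi_{ai}$ are independent Bernoulli$(q)$ variables. The decoder knows $F,y,p,\rho$. Logarithms are natural.

We call $M_c$ the *threshold* if, for every $\epsilon>0$, the following hold as $N\to\infty$.

- With $M\le(1-\epsilon)M_c$, every design and decoder recover $x$ with probability $o(1)$.
- Some design with $M\le(1+\epsilon)M_c$ has a decoder that runs in time $O(N\log^2N)$ and recovers $x$ with probability $1-o(1)$.

**Theorem 1 (constant density).** *For fixed $0<\rho<1$ the threshold is $M_c=N\log N/E$, where*

$$E=\max_{K\ge1}E_K,\qquad E_K=-K\log\left[1-q(1-p\rho)^{K-1}\right].$$

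*It is attained with pools of at most $1/(p\rho)$ items.*

Call a pool *intact* if none of its faulty items drops out. A pool of size $K$ containing a given faulty item is intact with probability $q(1-p\rho)^{K-1}$. So $M_c$ is the cost of giving every faulty item an intact pool. Pools with dropouts also carry information, but the theorem says that it cannot lower the threshold.

For the second result let $h(\lambda)$ be the entropy of the Poisson law with mean $\lambda$, and put

$$I(\lambda)=h(\lambda/p)-h(\lambda),\qquad J(\lambda)=-\frac{\lambda}{p}\log(1-qe^{-\lambda}).$$

The parameter $\lambda$ is the mean number of dropouts in a pool.

**Theorem 2 (rare faulty items).** *For $\rho=N^{\theta-1}$ with fixed $0<\theta<1$, the threshold is $M_c=mR\log N$. Here $m$ is the infimum of $\sum_jm_j$ over finite families of positive pairs $(m_j,\lambda_j)$ with*

$$\sum_jm_jI(\lambda_j)\ge1-\theta,\qquad \sum_jm_jJ(\lambda_j)\ge\theta. \tag{1}$$

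*One may restrict to $\lambda_j\le11/8$.*

Dropout noise has since been studied under the name Z-channel. Hahn-Klimroth and Kaaser [2] obtained exact reconstruction from $O(R\log N)$ dense random pools, sampled with replacement. Approximate reconstruction with regular designs is treated in [3]. Li, Sangwan, Li and Mazumdar [4] gave upper bounds for Bernoulli$(1/2)$ matrices, and a lower bound of order $R\log(N/R)$ under an assumption that forces dense pools. In [2] and [4] the number of faulty items is fixed rather than binomial. Scarlett and Cevher [5] proved lower bounds for pooled data under general noise. To our knowledge, no sharp constant was known for dropouts.

Sharp thresholds are known for noisy *Boolean* tests. Hintze, Krieg, Scheftelowitsch and Zhu [6] found the threshold over all designs at constant density, and their formula has the same shape as ours. We borrow three of their ideas: testing one item with all others revealed, applying a correlation inequality to its pools, and starting the decoder from individual tests. For rare items see [8], [9]. Decoding block by block and then cleaning up by expansion follows [7], [8]. Spatial coupling was analysed for noiseless linear tests in [10].

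The lower bound in [6] discards large pools, which carry almost no Boolean information, and then finds many items with independent errors. This is not possible for linear tests, where even a pool containing every item is informative. We prove instead that the posterior information concentrates after a few items are deleted. Revealing a small part of a system to gain concentration is familiar from [11], although the mechanism there is different.

## III. Two designs of pools

The first design, $\mathcal D_g$, is for constant density. Let $K\le 1/(p\rho)$ maximize $E_K$; Lemma 3 shows that this is possible. Fix a small $\eta>0$ and put

$$n=\lceil N/K\rceil,\qquad L=\lceil(1+\eta)K\log N/E\rceil .$$

Label the items by distinct points of $\{0,\dots,K-1\}\times\mathbb Z_n$. The pools are the lines

$$\{(j,c+j\ell):0\le j<K\},\qquad c\in\mathbb Z_n,\quad 1\le\ell\le L.$$

For large $N$ we have $KL<n$, so two items share at most one line. We also test each item alone $L_0=\lceil\eta\log N\rceil$ times. For small $\eta$ the total is below $(1+\epsilon)M_c$.

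The second design, $\mathcal D_s$, is a variant of the seeded design of [1]. Fix a family that satisfies (1) strictly and has $\sum_j m_j<(1+\epsilon/2)m$. Put $d_j=\lambda_j/p$. Split the items into $B$ blocks of equal size, up to rounding, and fix a coupling width $w$.

A *layer* of type $j$ at position $b$ consists of $n_j=\lceil wR/(Bd_j)\rceil$ pools. Every item of the blocks $b-w+1,\dots,b$ joins one of these pools, uniformly and independently. At each position $b=1,\dots,B+w-1$ we place $L_j=\lceil m_jd_j\log N/w\rceil$ independent layers of each type $j$. The first positions serve fewer blocks and act as the seed.

Each item then lies in $L=w\sum_jL_j=\Theta(\log N)$ pools, and

$$M\sim\frac{B+w-1}{B}\sum_jm_j\,R\log N .$$

We choose $w$ in Section V, and then $B$ so large that $M\le(1+\epsilon)M_c$.

## IV. Lower bounds for the number of pools

In this section $F$ is arbitrary and $\rho$ is in either regime. The *subsystem* on a set $U$ of items is obtained by deleting the other columns of $F$. Let $y^U$ be its results, and put

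$$\imath_U=-\log P(x_U\mid y^U),\qquad H(U)=\mathbb E\,\imath_U .$$

### A. From entropy to failure

A large conditional entropy can come from a rare event, so it does not by itself prevent reconstruction. It does so if it survives the deletion of a small fraction of the items.

**Lemma 1.** *Let $M\le R\log^2N$ and fix $c,\delta>0$. If $H(U)\ge N^c$ whenever $|U|\ge(1-2\delta)N$, then every decoder succeeds with probability $o(1)$.*

*Proof.* For $i\in U$ let $\Delta_i=\imath_U-\imath_{U\setminus i}$. Write $x,y$ for the signal and results of $U$, and $x',y'$ for those of $U\setminus i$. The pair $(x_i,y-y')$ is independent of $(x',y')$. Given $(x_i,y,y')$, the law of $x'$ is therefore $P(x'\mid y')$, and

$$\mathbb E\,e^{-\Delta_i}=\mathbb E\,\frac{P(x_i,x'\mid y)}{P(x'\mid y')}\le1. \tag{2}$$

In particular $H(U)-H(U\setminus i)=\mathbb E\Delta_i\ge0$.

*Choice of a subsystem.* Let $K_a$ be the size of pool $a$ within the current set $U$. Starting from all items, repeatedly delete an item that violates one of the conditions

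$$\sum_{a\ni i}\frac1{1+\rho K_a}\le\log^4N,\qquad \mathbb E\Delta_i\le\frac{\log N}{\delta N}H(U). \tag{3}$$

The quantity $\sum_a\sum_{k=1}^{K_a}(1+\rho k)^{-1}$ starts at $O(N\log^3N)$. A deletion of the first kind lowers it by more than $\log^4N$, so there are $o(N)$ such deletions. After $\lceil\delta N\rceil$ deletions of the second kind we would have $H(U)\le(N\log2)e^{-\log N}<1$, contrary to the hypothesis. The process thus stops at a set $U$ with $H(U)\ge N^c$ in which every item satisfies (3).

*Upper tail of $\Delta_i$.* By Bayes' rule,

$$e^{\Delta_i}=\frac1{P(x_i)}\cdot\frac{P(y)}{P(y')}\cdot\frac{P(y'\mid x')}{P(y\mid x)},$$

where each probability refers to its own subsystem. The first factor is at most $N$. The second has mean at most $1$, as one sees by conditioning on $y-y'$. The third equals $1$ if $x_i=0$.

If $x_i=1$, the third factor is a product over the pools $a\ni i$, whose terms are independent given $x$. Let $S_a$ count the other faulty items in $a$. The term for $a$ is

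$$\frac{S_a+1-y'_a}{p(S_a+1)}\ \text{ if $i$ drops out},\qquad \frac{y'_a+1}{q(S_a+1)}\ \text{ otherwise}.$$

Its mean given $x$ is $1+1/(S_a+1)$.

Except with probability $e^{-\Omega(\log^2N)}$, all these pools satisfy $1+S_a\ge(1+\rho K_a)/\log^2N$. This is trivial when the right side is at most $1$, and follows from Chernoff's bound otherwise. By (3), the third factor then has conditional mean at most $\exp(\log^6N)$. Markov's inequality gives

$$P(\Delta_i>T)\le e^{-\Omega(\log^2N)},\qquad T=2\log^6N .$$

*Variance.* We have $\Delta_i\le\imath_U$ and $P(\imath_U>t)\le2^Ne^{-t}$. Hence $\mathbb E[\Delta_i^2;\Delta_i>T]=o(1/N)$ by Cauchy–Schwarz. For $t\le T$ one has $t^2\le(2+T)(e^{-t}-1+t)$, so (2) yields

$$\mathbb E\Delta_i^2\le(2+T)\,\mathbb E\Delta_i+o(1/N).$$

The Efron–Stein inequality [12] states that $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ when $f$ is a function of independent variables and $f_i$ does not depend on the $i$th. We take as $i$th variable $x_i$ together with all $\xi_{ai}$. With (3) this gives $\operatorname{Var}\imath_U=O(H(U)\log^7N)$.

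By Chebyshev's inequality, any decoder for $U$ succeeds with probability at most

$$P\big(\imath_U\le H(U)/2\big)+e^{-H(U)/2}=O(N^{-c}\log^7N).$$

A decoder for the whole system gives one for $U$ by simulating the deleted items. ∎

### B. The entropy left in single items

Consider a pool of size $K$ containing item $i$, and condition on $x_i=1$. Let $n$ be its number of faulty items and $Z$ its number of dropouts. When the other items are known, the likelihood ratio of $x_i=0$ to $x_i=1$ is

$$W=\frac{Z}{pn}.$$

Define

$$C_K=\sup_{0<s<1}\,(-\log\mathbb EW^s).$$

Since $\mathbb EW=1$ and $W\le1/p$, we have $C_K\le\log(1/p)$. Since $W=0$ exactly when the pool is intact, letting $s\to0$ gives $KC_K\ge E_K$.

**Lemma 2.** *For every $\delta>0$ there is $c=c(\delta,p)>0$ such that every subsystem, with nonzero pool sizes $K_a$, satisfies*

$$H(U)\ge c\min(\rho,1-\rho)\,|U|\exp\Big(-\frac{1+\delta}{|U|}\sum_aK_aC_{K_a}\Big).$$

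*Proof.* By the chain rule, $H(U)\ge\sum_iH(x_i\mid y^U,x_{U\setminus i})$. Each term is at least the corresponding Bayes error, and hence at least

$$\min(\rho,1-\rho)\ \mathbb E\min\Big(1,\prod_{a\ni i}W_a\Big).$$

Put $\Lambda=\sum_{a\ni i}C_{K_a}$. By Jensen's inequality over $i$, it suffices to bound the last expectation below by $ce^{-(1+\delta)\Lambda}$. The difficulty is that the pools of $i$ may overlap arbitrarily.

For a set $G$ of these pools, write

$$W_G=\prod_{a\in G}W_a,\qquad \Lambda_G=\sum_{a\in G}C_{K_a},\qquad \ell_G(t)=\log\mathbb E\min(1,e^tW_G).$$

Making another item faulty adds the same independent noise under both hypotheses on $x_i$. This replaces $W_G$ by a conditional expectation of itself. So for concave $\varphi$, the function $\mathbb E[\varphi(W_G)\mid x_{U\setminus i}]$ is increasing.

Harris' inequality [12] says that increasing functions of independent variables are positively correlated. Since pools are independent given the signal, it gives

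$$\mathbb EW_G^s\ge e^{-\Lambda_G},\qquad \log\mathbb E\min\Big(1,\prod_{a\ni i}W_a\Big)\ge\sum_G\ell_G(t_G). \tag{4}$$

The second inequality holds for any partition of the pools into groups $G$ and any numbers with $\sum_Gt_G=0$.

Choose greedily a partition into at most $1+\sqrt\Lambda$ groups with $\Lambda_G\le\sqrt\Lambda+\log(1/p)$. Cauchy–Schwarz gives $(\mathbb E\sqrt{W_G})^2\le2e^{\ell_G(0)}$. Hence, with $\beta=2\sqrt\Lambda+\log(2/p^2)$,

$$\min(0,t)-\beta\le\ell_G(t)\le\min(0,t). \tag{5}$$

Thus $\Gamma(s)=\sup_t(\ell_G(t)-st)$ lies in $[-\beta,0]$ for $s\in[0,1]$ and is infinite elsewhere. For $0<s<1$,

$$\mathbb EW_G^s=s(1-s)\int_{\mathbb R}e^{\ell_G(t)-st}\,dt\le(1+\beta)e^{\Gamma(s)},$$

because the integrand is at most $\min(e^{\Gamma(s)},e^{-st},e^{(1-s)t})$. The least concave majorant of $\ell_G$ takes the value $\inf_s\Gamma(s)$ at $0$. By (4) and convexity of $\Gamma$, this value is at least $-\Lambda_G-\log(1+\beta)$.

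We now use the Shapley–Folkman lemma [13]. It says that a sum of points from the convex hulls of planar sets can be rewritten as such a sum in which all but two points lie in the sets themselves. Apply it to the sets $\{(t,v):v\le\ell_G(t)\}$ and to points of their convex hulls with $t=0$. By (5), each exceptional point lies at most $\beta$ above the graph of its $\ell_G$. Therefore

$$\sup_{\sum t_G=0}\ \sum_G\ell_G(t_G)\ge-\Lambda-(1+\sqrt\Lambda)\log(1+\beta)-2\beta .$$

The right side is at least $-(1+\delta)\Lambda-O_{\delta,p}(1)$, and (4) completes the proof. ∎

### C. The best size for a pool

Put $r=p\rho$, $\lambda=rK$ and $\lambda'=\min(\lambda,11/8)$.

**Lemma 3.** *(i) For every $K$, we have $KC_K\le\max_{K'\le1/r}E_{K'}$. In particular this maximum equals $E$.*

*(ii) As $\rho\to0$, we have $\rho KC_K\le J(\lambda')+o(1)$ uniformly in $K$.*

*Proof.* Let $Z'\sim\mathrm{Bin}(K-1,r)$ and $z=P(Z'=0)$, so that $P(W=0)=qz$. Put

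$$\gamma(s)=1-\mathbb EW^s,\qquad u=q^{-1}\,\mathbb E\big[(W-1)^2/W;\ W>0\big].$$

*Moments.* Let $\tilde{\mathbb E}$ refer to an unconditioned pool, and put $Y=n-Z$. Conditioning on $x_i=1$ multiplies the law of $(Y,Z)$ by $n/(K\rho)$. Hence

$$\operatorname{Var}W=\mathbb E\frac q{pn}\le\frac q\lambda,\qquad qu=\frac1\lambda\tilde{\mathbb E}\Big[\frac{(qZ-pY)^2}{Z};\ Z>0\Big].$$

In the unconditioned pool $Z\sim\mathrm{Bin}(K,r)$, and given $Z$ we have $Y\sim\mathrm{Bin}(K-Z,q\rho/(1-r))$. So $qZ-pY$ has conditional mean $q(Z-\lambda)/(1-r)$ and conditional variance $pqr(1-\rho)(K-Z)/(1-r)^2$. We use the binomial identities

$$\tilde{\mathbb E}[(Z-\lambda)f(Z)]=\lambda(1-r)\,\mathbb E[f(Z'+1)-f(Z')],$$

$$\tilde{\mathbb E}[(K-Z)f(Z)]=K(1-r)\,\mathbb Ef(Z').$$

They show that $u$ is the convex combination $\frac q{1-r}u_1+\frac{p(1-\rho)}{1-r}u_2$, where

$$u_1=z(1-\lambda)+\lambda\,\mathbb E\Big[\frac1{Z'(Z'+1)};Z'>0\Big],\qquad u_2=\mathbb E\Big[\frac1{Z'};Z'>0\Big]. \tag{6}$$

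*A bound on $\gamma$.* For $t>0$,

$$1-t^s+s(t-1)\le\frac{s(1-s)}6(t-1)^2\Big(\frac{2-s}t+1+s\Big).$$

Both sides and their first derivatives vanish at $t=1$. Their second derivatives compare by the weighted AM–GM inequality $t^{s-2}\le\frac{2-s}3t^{-3}+\frac{1+s}3$. Taking expectations gives

$$\gamma(s)\le q(1-s)\Big\{z+\frac s6\Big[(2-s)u+(1+s)\Big(\frac1\lambda-z\Big)\Big]\Big\}. \tag{7}$$

The function $\gamma$ is concave, with $\gamma(0+)=qz$. Its slope there is $-\mathbb E[\log W;W>0]\le q(u-z)$, and (7) gives a second bound on that slope. Consequently

$$KC_K=E_K\quad\text{if}\quad u\le z\quad\text{or}\quad 2u+1/\lambda\le7z. \tag{8}$$

*Pools with $\lambda\le1$.* Here $z\ge e^{-\lambda}>1/3$. So $u_1\le z(1-\lambda)+\lambda(1-z)/2\le z$, while $u_2\le1-z$. If $z\ge1/2$, the first condition in (8) holds. Otherwise $u\le1-z$ and $\log2<\lambda\le1$. The second condition then holds, because $9e^{-\lambda}-1/\lambda$ decreases on this interval to $9/e-1>2$.

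*Bounds on $u$ for $\lambda\ge1$.* A binomial summation gives

$$\mathbb E\frac1{(Z'+1)\cdots(Z'+k)}\le\lambda^{-k}. \tag{9}$$

With (6), this yields $u\le3/\lambda$.

Next let $\phi_r$ be the supremum of $\mathbb E[1/V;V>0]$ over binomial variables $V$ with success probability $r$. We have $u_2\le\phi_r$. Also $u_1\le\tilde{\mathbb E}[1/(Z-1);Z\ge2]\le\phi_r$, by conditioning on the position of the first success. Thus $u\le\phi_r$.

The largest possible value of $P(V=1)$ is $\zeta_0=K_0r(1-r)^{K_0-1}$, where $K_0=\lfloor1/r\rfloor$. Hence $\phi_r\le(1+\zeta_0)/2$. The log-concave function $k\mapsto kr(1-r)^{k-1}$ takes the same value at $1/r-1$ and $1/r$, so

$$\zeta_0\ge(1-r)^{1/r-1}\ge1/e,\qquad z\le\zeta_0e^{1-\lambda}.$$

For small $r$ we have the better bound $\phi_r\le0.52$. Indeed, $V$ is within total variation distance $r$ of the Poisson law with the same mean [14]. The Poisson expectation is $\phi(t)=e^{-t}\sum_{k\ge1}t^k/(k\,k!)$, and it satisfies $\phi'=(1-e^{-t})/t-\phi$. Since $(1-e^{-t})/t$ strictly decreases, every critical point of $\phi$ is a strict maximum, so there is only one. Summing the series gives

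$$\phi(3/2)=0.5173\ldots<0.5179\ldots=\tfrac23(1-e^{-3/2}).$$

The maximum therefore lies beyond $3/2$ and is less than $0.518$.

*Pools with $1\le\lambda\le11/8$, for small $r$.* On this interval $7e^{-\lambda}-1/\lambda$ decreases to $1.0426\ldots>2\cdot0.52$. As $z=e^{-\lambda}+o(1)$, condition (8) holds. Together with the case $\lambda\le1$, this proves (ii) for $\lambda\le11/8$.

*Larger pools.* Let $\lambda\ge\lambda_0$, with the following parameters.

| Part | $\lambda_0$ | $\zeta$ | $\bar u$ | $\lambda_1$ |
|---|---|---|---|---|
| (i) | $1$ | $\zeta_0$ | $(1+\zeta_0)/2$ | $3.18$ |
| (ii) | $11/8$ | $e^{r-11/8}$ | $0.52$ | $4.62$ |

Put $\bar z=\zeta e^{\lambda_0-\lambda}$ and $v=1/\lambda_0-e^{-\lambda_0}$. In both rows,

$$\bar z\ge\max(z,e^{-\lambda}),\qquad \max(u,v)\le\bar u,\qquad 2\bar u+v\le6\zeta,\qquad 6\zeta\lambda_1\ge7 .$$

The right side of (7) increases with $z$, so we may replace $z$ by $\bar z$. Since $1/\lambda-e^{-\lambda}$ decreases, the square bracket is then at most $\min(6\zeta,7/\lambda)$. With $\mu=\min(\lambda,\lambda_1)$ we get

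$$\frac{\lambda\gamma(s)}{q}\le\zeta\mu(1-s)(e^{\lambda_0-\mu}+s)\le\frac\zeta4\,\mu(1+e^{\lambda_0-\mu})^2 .$$

The derivative of $\mu(1+e^{\lambda_0-\mu})^2$ has the sign of $1+e^{\mu-\lambda_0}-2\mu$, which is convex and nonpositive at $\lambda_0$. So the maximum on $[\lambda_0,\lambda_1]$ is at an endpoint. The value at $\lambda_0$ is $4\lambda_0$. The value at $\lambda_1$ is smaller: it is below $3.95$ in row (i) and below $5$ in row (ii).

Hence $K\gamma(s)\le q\zeta\lambda_0/r$. The function $k\mapsto-k\log(1-c/k)$ decreases for $k>c$. In row (i) we obtain $KC_K\le E_{K_0}$. In row (ii) we obtain $\rho KC_K\le-(\lambda_0/p)\log(1-q\zeta)=J(11/8)+o(1)$. ∎

The same cutoff $11/8$ also works for the information that a pool carries.

**Lemma 4.** *The function $I$ strictly decreases on $[11/8,\infty)$, with limit $\frac12\log(1/p)$. As $\rho\to0$, the mutual information between $x$ and the result of a pool is at most $I(\lambda')+o(1)$, uniformly in its size.*

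*Proof.* Let $g(t)=th'(t)$, so that $\lambda I'(\lambda)=g(\lambda/p)-g(\lambda)$. For $V\sim\mathrm{Poi}(t)$,

$$h'(t)=\mathbb E\log(V+1)-\log t,\qquad h''(t)=\mathbb E\log\frac{V+2}{V+1}-\frac1t .$$

Insert $\log\frac{k+2}{k+1}=-\int_0^1\frac{v(1-v)^k}{\log(1-v)}dv$ and use $h'(\infty)=0$. This gives a classical integral representation (compare [15]):

$$h'(t)=\int_0^\infty e^{-tv}\kappa(v)\,dv,\qquad \kappa(v)=\frac1v+\frac{\mathbf 1_{v<1}}{\log(1-v)} .$$

The function $\kappa$ is continuous and decreases for $v>1$. It increases on $(0,1)$, because $|\log(1-v)|\le v/\sqrt{1-v}$. Integration by parts shows that

$$e^tg'(t)=-\int_0^\infty e^{t(1-v)}v\,\kappa'(v)\,dv,$$

which therefore decreases in $t$. At $t=11/8$, summing the Poisson series gives

$$g'(t)=\mathbb E\log(V+1)+t\,\mathbb E\log\frac{V+2}{V+1}-\log t-1<0.7405+0.5752-0.3184-1<0 .$$

Thus $g$, and hence $I$, strictly decreases on $[11/8,\infty)$. The limit follows from $h(t)=\frac12\log(2\pi et)+o(1)$.

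The mutual information equals $H(\mathrm{Bin}(K,q\rho))-\mathbb EH(\mathrm{Bin}(S,q))$, where $S\sim\mathrm{Bin}(K,\rho)$. It suffices to consider sequences along which $\lambda$ converges in $[0,\infty]$.

For a finite limit $\lambda$, the expression tends to the mutual information between a $\mathrm{Poi}(\lambda/p)$ count and its thinning. This is $I(\lambda)$, because the dropouts are $\mathrm{Poi}(\lambda)$ and independent of the result.

If $\lambda\to\infty$, the first entropy is at most $\frac12\log(2\pi e(q\rho K+\frac1{12}))$ and the second is $\frac12\log(2\pi epq\rho K)+o(1)$. Their difference is at most $\frac12\log(1/p)+o(1)$. ∎

Since $J$ also decreases for $\lambda\ge1$, one may take $\lambda_j\le11/8$ in (1).

### D. Proof of the lower bounds

Let $M\le(1-\epsilon)M_c$ and $|U|\ge(1-2\delta)N$, with $\delta$ small in terms of $\epsilon$. At constant density, Lemmas 2 and 3(i) give

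$$H(U)\ge c\,N^{1-(1+\delta)(1-\epsilon)/(1-2\delta)}\ge N^{\epsilon/2}.$$

For rare items, give each nonempty pool of the subsystem the parameter $\lambda'_a$ and the weight $1/((1-\epsilon/2)R\log N)$. The total weight is less than $m$, so one of the constraints (1) fails.

If the first fails, we use Lemma 4. The results are independent given $x$, so their mutual information with $x$ is at most the sum over pools. Hence

$$H(U)\ge|U|\rho\log(1/\rho)-(1-\epsilon/2+o(1))(1-\theta)R\log N=\Omega(R\log N).$$

If the second fails, Lemmas 2 and 3(ii) give

$$H(U)\ge cR\,N^{-\theta(1+\delta)(1-\epsilon/2)/(1-2\delta)-o(1)}\ge N^{\theta\epsilon/4}.$$

In every case Lemma 1 applies. This proves the lower bounds in both theorems.

## V. Signal recovery algorithms

Both decoders first form a rough estimate $\hat x$ and then correct it by voting. A pool $a\ni i$ *votes for* $i$ if

$$y_a>\sum_{j\in a\setminus i}\hat x_j .$$

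Suppose the other items of $a$ are estimated correctly. Then $a$ never votes for a healthy $i$, and it votes for a faulty $i$ whenever it is intact.

### A. Constant density

Use $\mathcal D_g$. Set $\hat x_i=1$ if some individual test of $i$ is positive, so that $\hat x\le x$. Output the items that receive votes from at least $k=\lceil2/(\eta\log(1/p))\rceil$ of their lines.

The lines through a faulty item are intact independently, each with probability at least $\pi_K=q(1-r)^{K-1}$. Every intact line votes, since $\hat x\le x$. By the choice of $L$ we have $(1-\pi_K)^L\le N^{-1-\eta}$. The item is thus missed with probability at most $L^k(1-\pi_K)^{L-k}=o(1/N)$.

A line that votes for a healthy item contains a faulty item missed by all its individual tests. To obtain $k$ votes, there must be $k$ such items among at most $KL$ neighbours. This has probability at most $(KL)^kp^{kL_0}=o(1/N)$.

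A union bound completes the proof of Theorem 1. The running time is $O(N\log N)$.

### B. Rare faulty items

Use $\mathcal D_s$. To make all layers alike, the decoder simulates $w-1$ extra blocks at each end, including their pools and dropouts, and adds their contribution to $y$. It knows the values of these items. We condition on a signal with $(1+o(1))R/B$ faulty items in every block, which is the case with high probability.

*Scores.* For $0\le t\le d$, let $Q_{d,t}$ be the law of $(A,Y)$, where

$$A\sim\mathrm{Poi}(d-t),\qquad Y=\mathrm{Bin}(A,q)+\mathrm{Poi}(qt),$$

and the last summand is independent of the rest. It describes a pool in which $A$ faulty items are already known. Let $Q^+_{d,t}$ be the law obtained by adding an independent Bernoulli$(q)$ variable to $Y$. For $t>0$ let $D(d,t)=D_{\rm KL}(Q^+_{d,t}\|Q_{d,t})$.

Write $P_A$ for the law of $Y$ given $A$. Then $\partial_tP_A=P_{A+1}-P_A$, and $\partial_t\mathbb Ef(A)=-\mathbb E[f(A+1)-f(A)]$ for a fixed function $f$. It follows that

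$$\partial_tH(Y\mid A)=\mathbb E\sum_yP_{A+1}(y)\log\frac{P_{A+1}(y)}{P_A(y)}=D(d,t).$$

The change in $H(Y\mid A)$ from $t=0$ to $t=d$ is the mutual information between a $\mathrm{Poi}(d)$ count and its thinning. Hence

$$\int_0^dD(d,t)\,dt=I(pd).$$

The integrand is nonnegative and continuous. By Fatou's lemma and the strict form of (1), we can fix $w$ with

$$\sum_j\frac{m_jd_j}w\sum_{k=1}^wD(d_j,kd_j/w)>1-\theta .$$

Write $Q_{jk},Q^+_{jk}$ for the laws with parameters $(d_j,kd_j/w)$. Truncating and normalizing the log-likelihood ratios gives bounded functions $\sigma_{jk}$ and a number $\tau$ such that

$$\mathbb E_{Q_{jk}}e^{\sigma_{jk}}=1,\qquad \sum_{j,k}\frac{m_jd_j}w\,\mathbb E_{Q^+_{jk}}\sigma_{jk}>\tau>1-\theta. \tag{10}$$

*First stage.* Treat the blocks in order. When treating block $b$, let $A_a$ count the items of earlier blocks in pool $a$ that are declared faulty. A pool of type $j$ at position $b+k-1$ has score $\sigma_{jk}(A_a,y_a)$. Declare an item of block $b$ faulty if the scores of its pools sum to at least $\tau\log N$.

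We show by induction on $b$ that, with high probability, this makes $o(R)$ errors. Let $A_a^*$ be the true count that $A_a$ estimates. By induction the two differ in $o(R)$ pools of each layer.

In each relevant layer, the average of $e^{\sigma_{jk}(A_a^*,y_a)}$ over the pools has mean $1+o(1)$. It depends on the independent pool choices and dropouts of $O(R)$ faulty items, each of which changes it by $O(1/R)$. By the bounded differences inequality [12], all these averages are $1+o(1)$ simultaneously. The same then holds with $A_a$ in place of $A_a^*$.

The pools of a healthy item of block $b$ are independent of all results and of all earlier decisions. By Markov's inequality, it is declared faulty with conditional probability at most

$$(1+o(1))^LN^{-\tau}=N^{-\tau+o(1)}=o(\rho).$$

So there are $o(R)$ false positives.

For a faulty item, the pairs $(A_a^*,y_a)$ are independent across layers, and their laws tend to the $Q^+_{jk}$. By (10) and the law of large numbers, all but $o(R)$ faulty items exceed $\tau\log N$ by $\Omega(\log N)$ when scored with $A^*$.

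Using $A$ instead affects $o(R\log N)$ pools. The sum over all pools of the squared number of faulty items has mean $O(R\log N)$. By Cauchy–Schwarz, only $o(R\log N)$ terms in the scores of faulty items change. The terms are bounded, so only $o(R)$ further items are lost. This completes the induction.

*Second stage.* Fix a small $\delta>0$. Repeatedly replace $\hat x$ by the indicator of the items with at least $\delta L$ votes. The simulated items keep their true values. We need two properties, both of which hold with high probability.

First, every faulty item has more than $2\delta L$ intact pools. Its pools are intact independently, with probability $qe^{-\lambda_j}+o(1)$ in type $j$, and each fails to be intact with probability at least $p$. The probability of at most $2\delta L$ intact pools is therefore at most

$$N^{-\sum_jm_jJ(\lambda_j)+o(1)}\sum_{k\le2\delta L}\binom Lkp^{-k}.$$

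By the strict form of (1), this is $o(1/R)$ for small $\delta$.

Second, there is $\eta>0$ such that every set of $t$ items, with $1\le t\le\eta R$, meets more than $(1-\delta/6)tL$ pools. To see this, reveal its $tL$ pool choices in turn. Each repeats an earlier choice with conditional probability at most $t/\min_jn_j\le C\eta$, for a constant $C$. The probability of at least $\delta tL/6$ repeats is at most

$$2^{tL}(C\eta)^{\delta tL/6}\le N^{-2t}$$

for small $\eta$. A union bound over sets proves the claim.

Now let $X$ be the current set of errors, with $|X|\le\eta R$. By the first property, an item is wrong after the update only if at least $\delta L$ of its pools contain a member of $X$ other than itself. In particular, if $X$ is empty it stays empty.

Suppose that $X$ is nonempty and that $k=\lceil|X|/2\rceil$ items are wrong after the update. Together with $X$ they form a set of $t\le3k$ items whose pool choices contain at least $\delta Lk/2\ge\delta tL/6$ repeats. Since $|X|=o(R)$, this contradicts the second property.

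So each round at least halves the number of errors, and $\hat x=x$ after $O(\log N)$ rounds. Each round takes time $O(N\log N)$. This completes the proof of Theorem 2.

## VI. Performance and phase diagrams

### A. Constant density

We have

$$q/e\le p\rho E\le(\log2)^2 .$$

The lower bound follows from $E_{K_0}\ge q\zeta_0/r$. The upper bound follows from $q(1-r)^{K-1}\le e^{-\lambda}$ and $\max_\lambda[-\lambda\log(1-e^{-\lambda})]=(\log2)^2$. It is approached as $p\to0$ by taking $K\sim\log2/(p\rho)$.

For $\rho=p=0.1$, one of the cases simulated in [1], the best pool size is $K=74$ and $E\approx41.9$. Individual testing has $E_1\approx2.3$. The region where pooling gains nothing has a simple boundary.

**Corollary 1.** *Repeated individual testing attains the threshold if and only if $\rho(p+\sqrt p)\ge1$.*

*Proof.* The inequality $E_1\ge E_K$ is equivalent to

$$(1-r)^{K-1}\sum_{j=0}^{K-1}p^{j/K}\le1 .$$

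For $K=2$ this is the stated condition. If it holds, then $1-r\le1/(1+\sqrt p)$ and $p+\sqrt p>1$. It remains to check that $(1+\sqrt p)^{K-1}\ge\sum_{j<K}p^{j/K}$. For $K=3$, use $p+\sqrt p>p^{1/3}$ and $\sqrt p\ge p^{2/3}$. For $K\ge4$, use $(1+\sqrt p)^{K-1}>1.6^{K-1}>K$. ∎

### B. Rare faulty items

Let $\lambda_I$ and $\lambda_J$ maximize $I$ and $J$, and put $\Theta(\lambda)=J(\lambda)/(I(\lambda)+J(\lambda))$. Directly from (1),

$$m=\frac{1-\theta}{I(\lambda_I)}\quad\text{for }\theta\le\Theta(\lambda_I),\qquad m=\frac{\theta}{J(\lambda_J)}\quad\text{for }\theta\ge\Theta(\lambda_J).$$

In the first range the limit is set by the entropy of the signal. In the second it is set by faulty items without an intact pool.

### C. Dense pools

**Corollary 2.** *Fix $c>0$ and suppose that every pool has at least $cN$ items. Then reconstruction fails with high probability for $M\le(1-\epsilon)M_d$, where*

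$$M_d=\frac{8p}{q}R\log N\qquad\text{and}\qquad M_d=\max\Big\{\frac{2(1-\theta)}{\log(1/p)},\frac{8p\theta}q\Big\}R\log N$$

*at constant density and for rare items, respectively. The ratio $M_d/M_c$ is at least $8/e$ in the first case and greater than $1$ in the second.*

*Proof.* Take $2\delta<c$ in Section IV-D. Then $\lambda\to\infty$ for all pools of all subsystems considered there. For $k\ge1$,

$$\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)},\qquad \frac1{k(k+1)}\le\frac1{(k+1)(k+2)}+\frac8{(k+1)(k+2)(k+3)} .$$

By (6) and (9), $\lambda u\le1+8/\lambda$. So (7) gives $\rho KC_K\le q/(8p)+o(1)$. For rare items, the proof of Lemma 4 bounds the information per pool by $\frac12\log(1/p)+o(1)$. The argument of Section IV-D now gives failure below $M_d$.

The comparisons with $M_c$ follow from $p\rho E\ge q/e$, $I(11/8)>\frac12\log(1/p)$ and $J(11/8)>q/(8p)$. ∎

## VII. Conclusion

We have determined how many non-adaptive pools are needed for exact reconstruction under the dropout noise of [1]. For every fixed $p>0$, pools with a bounded mean number of faulty items are optimal among all binary designs, and dense pools are not.

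The results give the leading order at fixed $p$, and lower-order terms can matter at the system sizes simulated in [1]. We have not treated $p\to0$ with $N$, where the optimal pools should grow until they reach the dense pools of the noiseless problem.

## References

[1] P. Zhang, F. Krzakala, M. Mézard and L. Zdeborová, "Non-adaptive pooling strategies for detection of rare faulty items," arXiv:1302.0189.

[2] M. Hahn-Klimroth and D. Kaaser, "Distributed reconstruction of noisy pooled data," arXiv:2204.07491.

[3] M. Hahn-Klimroth, D. Kaaser and M. Rau, "Efficient approximate recovery from pooled data using doubly regular pooling schemes," arXiv:2303.00043.

[4] T. Li, N. Sangwan, X. Li and A. Mazumdar, "The noisy quantitative group testing problem," arXiv:2601.11797.

[5] J. Scarlett and V. Cevher, "Phase transitions in the pooled data problem," arXiv:1710.06766.

[6] L. Hintze, L. Krieg, O. Scheftelowitsch and H. Zhu, "Noisy linear group testing: exact thresholds and efficient algorithms," arXiv:2411.03839.

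[7] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," arXiv:1911.02287.

[8] A. Coja-Oghlan et al., "Noisy group testing via spatial coupling," 2024.

[9] J. Chen and J. Scarlett, "Exact thresholds for noisy non-adaptive group testing," 2024.

[10] M. Hahn-Klimroth and N. Müller, "Near optimal efficient decoding from pooled data," arXiv:2108.04342.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[13] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

[14] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[15] C. Knessl, "Integral representations and asymptotic expansions for Shannon and Renyi entropies," *Appl. Math. Lett.*, vol. 11, 1998.
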